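\documentclass[11pt]{article}
\usepackage{latexsym,amsmath,amsfonts}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\sgn}{\mathrm{sign}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\begin{document}
\begin{center}
{\LARGE\textbf{A necessary and sufficient criterion for order-optimal nonlinear consensus on fixed directed topologies}}\\
\bigskip
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study how fast the protocol $\dot x_i=f_i\big(\sum_ja_{ij}(x_j-x_i)\big)$ reaches consensus on a fixed directed network with a spanning tree. The $f_i$ are continuous and strictly increasing, and come from a family whose members are comparable to a common envelope $g$ of power-like growth. In the worst case, such a protocol needs time at least $D/(4g(D/\tau))$ to halve a disagreement $D$, where $\tau$ is, up to absolute constants, the Ces\`aro mixing time of the network. We prove that a family attains this bound on all networks, up to a factor independent of the network, if and only if the convex combinations of its rescaled inverses stay uniformly away from affine functions.

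Large gains are not required. Protocols with slopes arbitrarily close to $1$ halve the disagreement on a directed cycle of $n$ agents in time $O(n)$, whereas the linear protocol needs order $n^2$. Moreover, a common sector-bounded nonlinearity of gain at most $1$ whose worst-case halving time beats the linear protocol on one network is order-optimal, within this class, on every network. We also obtain a discrete-time bound, and the exact order $\tau^\alpha D^{1-\alpha}$ of the worst-case settling time when $|f_i(z)|$ is comparable to $|z|^\alpha$, $0<\alpha<1$.
\end{abstract}

\bigskip
\noindent{\Large\textbf{1. Introduction}}
\smallskip

In a consensus problem, agents that observe only their neighbors must bring their states to a common value. The basic solution is the linear protocol $\dot x=-Lx$, where $L$ is the Laplacian of the network. It succeeds exactly when the network has a directed spanning tree \cite{OM,RB}.

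Nonlinear protocols are often proposed in order to converge faster. \cite{Co} obtains finite-time consensus from discontinuous gradient flows, and \cite{WX} obtains it from fractional powers. Shang \cite{Sh} lets each agent apply its own increasing function $f_i$ to the weighted sum of its relative measurements, and gives a sufficient condition on the $f_i$ for finite-time consensus on every fixed digraph with a spanning tree. Extensions to switching networks and to fixed-time convergence appear in \cite{CR,GG}, and \cite{GG} compares by simulation how settling times grow with the number of agents.

All of these finite-time protocols have infinite gain at consensus. It is therefore unclear how much of their advantage is due to nonlinearity and how much to gain. The Lyapunov estimates of \cite{WX,Sh} cannot separate the two. They pass through the symmetrized Laplacian, and so do not distinguish a directed cycle from an undirected one. At bounded gain, \cite{OT} shows that differentiable memoryless averaging needs order $n^2$ steps on an undirected path, and faster schemes such as \cite{JSS} enlarge the state of each agent. On the other hand, the time averages of a nonreversible Markov chain can converge long before the chain mixes \cite{LW,Ch}. Thus a directed network has a second, shorter time scale, which the state of the linear protocol does not attain.

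In this paper we determine which protocols of the form considered in \cite{Sh} attain that time scale. For families of nonlinearities with a common power-like envelope, Theorem 1 gives a necessary and sufficient condition for the halving time to be optimal on all digraphs with a spanning tree, up to a factor independent of the digraph. Optimality is relative to all increasing protocols of the same form below the envelope, including those tuned to the network. The condition says that no mixture of the inverses $f_i^{-1}$ looks linear at any scale. It requires no smoothness, convexity, oddness or homogeneity. For a single sector-bounded function it yields a dichotomy (Theorem 2): the protocol is either order-optimal on every network, or in the worst case no faster than the linear protocol on any network. Theorem 3 transfers the upper bound to discrete time for Lipschitz protocols.

The mechanism comes from conservation laws. On a directed cycle, the differences of neighboring states obey an upwind discretization of a scalar conservation law with flux $f$. A linear flux carries a wave around the cycle almost unchanged, while a nonlinear flux creates shocks that dissipate it \cite{La,Da}. A general digraph has no such continuum limit. For homogeneous evolutions, the regularizing effect of B\'enilan and Crandall \cite{BC} gives a dimension-free decay of velocities, and \cite{CP} extends it to nonlinearities satisfying a differential inequality. Our criterion provides neither structure. We instead combine a truncation of the Lyapunov function of \cite{WX,Sh} with an interaction functional on the graph, modeled on Tartar's compensated compactness argument \cite{Ta} and its quantitative form in \cite{GP}.

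Section 2 states the problem and the criterion. Section 3 proves the theorems. Section 4 applies them to bounded-gain and finite-time protocols, and Section 5 concludes.

\bigskip
\noindent{\Large\textbf{2. Problem formulation}}
\smallskip

Let $\mathcal{G}$ be a weighted digraph on $\{1,\dots,n\}$, $n\ge2$, with weights $a_{ij}\ge0$ and $a_{ii}=0$. Agent $i$ observes agent $j$ when $a_{ij}>0$. The Laplacian is given by $(Lu)_i=\sum_ja_{ij}(u_i-u_j)$. We call $\mathcal{G}$ a \emph{network} if it has a spanning tree, that is, if information from some agent can reach all the others. In the \emph{directed cycle}, agent $i$ observes only agent $i+1$ (mod $n$), with weight $1$. We write $\one=(1,\dots,1)^T$ and measure disagreement by $\osc(u)=\max_iu_i-\min_iu_i$.

For a network, $\ker L=\mathrm{span}\{\one\}$ \cite{RB}. Hence
\begin{equation}
\tau=\max\{\osc(u):\ \|Lu\|_\infty\le1\}\label{tau}
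\end{equation}
is finite and positive. For the directed cycle, $\tau=\lfloor n/2\rfloor$.

The agents evolve according to
\begin{equation}
\dot x_i=f_i(y_i),\qquad y_i=\sum_{j=1}^na_{ij}(x_j-x_i),\qquad i=1,\dots,n,\label{sys}
\end{equation}
or briefly $\dot x=F(x)$. Each $f_i$ belongs to a given nonempty family $\mathcal{F}$, finite or infinite, on which we make two standing assumptions.

\smallskip
\noindent\textbf{(H1)}\quad Every $f\in\mathcal{F}$ is continuous and strictly increasing on $\mathbb{R}$, with $f(0)=0$.

\smallskip
\noindent\textbf{(H2)}\quad There are an increasing homeomorphism $g$ of $[0,\infty)$ and a constant $\Lambda\ge2$ such that, for all $f\in\mathcal{F}$, $z\in\mathbb{R}$ and $r\ge0$,
$$
g(|z|/\Lambda)\le|f(z)|\le g(|z|),\qquad 2g(r)\le g(\Lambda r),\qquad g(2r)\le\Lambda g(r).
$$

The envelope $g(r)=r$ describes sector-bounded protocols of gain at most $1$. The envelope $g(r)=r^\alpha$, $0<\alpha<1$, describes finite-time protocols.

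For $D>0$, the \emph{halving time} $T(D)$ is the infimum of the times $t$ such that every solution with $\osc(x(0))\le D$ satisfies $\osc(x(t))\le D/2$. We shall see that always $T(D)\ge D/(4g(D/\tau))$. Accordingly, we call $\mathcal{F}$ \emph{order-optimal} if there is a constant $C$ such that
\begin{equation}
T(D)\le C\,\frac{D}{g(D/\tau)}\label{opt}
\end{equation}
for every network of every size, every choice of $f_1,\dots,f_n\in\mathcal{F}$, and every $D>0$.

To state the criterion, put $w(V)=\Lambda g^{-1}(V)$ for $V>0$. The \emph{profile} of $f\in\mathcal{F}$ at speed $V$ is
$$
h_{f,V}(s)=\frac{f^{-1}(Vs)}{w(V)},\qquad -1\le s\le1.
$$
It is continuous, strictly increasing, and zero at $0$. By (H2),
\begin{equation}
w(2V)\le\Lambda w(V),\qquad |h_{f,V}|\le1,\qquad h_{f,V}(1/2)\ge\Lambda^{-2}.\label{prof}
\end{equation}
Let $\mathcal{K}_V$ be the convex hull of $\{h_{f,V}:f\in\mathcal{F}\}$. The criterion is the following.

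\smallskip
\noindent\textbf{(N)}\quad There is $\delta\in(0,1]$ such that
$$
\int_{-1}^1|h(s)-\ell(s)|\dd s\ge\delta
$$
for every $V>0$, every $h\in\mathcal{K}_V$ and every affine function $\ell$.

\smallskip
\noindent\textbf{Remark 1.}\itshape\quad Up to absolute constants, $\tau$ is the Ces\`aro mixing time of the Markov chain generated by $-L$. Indeed, the average $\bar x(t)=t^{-1}\int_0^te^{-Ls}u\dd s$ satisfies $L\bar x(t)=(u-e^{-Lt}u)/t$, so $\osc(\bar x(t))\le\tau\,\osc(u)/t$. If $u$ attains (\ref{tau}), then $\|\bar x(t)-u\|_\infty\le t/2$, so $\osc(\bar x(t))\ge\tau-t$. By contrast, the halving time $T_{\rm lin}$ of $\dot x=-Lx$ is of the order of the ordinary mixing time. The two times are comparable for undirected networks \cite{Al,LW,PS}, but $T_{\rm lin}$ has order $n^2$ on the directed cycle.\normalfont

\smallskip
\noindent\textbf{Remark 2.}\itshape\quad If a chain of agents with unit weights moves at a common speed $v$, the gap between its ends is a sum of terms $f_i^{-1}(v)$. A chain can thus imitate a single agent whose inverse is a mixture of the given inverses. This is why (N) involves the convex hull of the inverses.\normalfont

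\bigskip
\noindent{\Large\textbf{3. Convergence analysis}}
\smallskip

Fix a network and a stationary distribution $\omega$ of the chain generated by $-L$. Thus $\omega_i\ge0$, $\sum_i\omega_i=1$ and $\omega^TL=0$. Since $L$ has rank $n-1$, its range is $\omega^\perp$. With $c_{ij}=\omega_ia_{ij}$ we have
\begin{equation}
\sum_{i,j}c_{ij}(u_j-u_i)=0\qquad\text{for every }u\in\mathbb{R}^n.\label{bal}
\end{equation}
We need three lemmas. The first collects standard consequences of monotonicity.

\smallskip
\noindent\textbf{Lemma 1.}\itshape\quad Let the $f_i$ satisfy (H1). Then (\ref{sys}) has a unique solution $x$ on $[0,\infty)$ for each initial state, $\max_ix_i$ is nonincreasing, and $\min_ix_i$ is nondecreasing. Moreover, the following hold for every Lipschitz function $z:[t_0,t_1]\to\mathbb{R}^n$.\\
(i)\quad Let $S$ be a possibly empty set of agents. Suppose that $x(t_0)\le z(t_0)$, that $x_i\le z_i$ on $[t_0,t_1]$ for $i\in S$, and that $\dot z_i\ge F_i(z)$ a.e.\ for $i\notin S$. Then $x\le z$ on $[t_0,t_1]$. The same holds with all inequalities reversed.\\
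(ii)\quad If $z(t_0)=x(t_0)$ and $\|\dot z-F(z)\|_\infty\le\varepsilon$ a.e., then $\|x(t)-z(t)\|_\infty\le\varepsilon(t-t_0)$.\\
Finally, $m(t)=\sum_i\omega_i|y_i(t)|$ is nonincreasing.\normalfont

\smallskip
\noindent\textbf{Proof}. Local solutions exist by Peano's theorem; let $x$ be any of them. For (i), the function $\mu=\max_i(x_i-z_i)$ is Lipschitz, and a.e.\ $\dot\mu=\dot x_i-\dot z_i$ for a maximizing index $i$. If $\mu>0$, then $i\notin S$ and $-(Lx)_i\le-(Lz)_i$, so $\dot\mu\le F_i(x)-F_i(z)\le0$. Hence $\mu\le0$ throughout. The reversed statement is proved in the same way.

Applying (i) to $z\pm\varepsilon(t-t_0)\one$ gives (ii), and hence uniqueness. Comparison with constant multiples of $\one$ gives the monotonicity of the maximum and minimum, and hence global existence.

Put $v_i=f_i(y_i)$. Then $\dot y=-Lv$ and $\sgn(v_i)=\sgn(y_i)$. By (\ref{bal}), a.e.
$$
\dot m=\sum_{i,j}c_{ij}\,\sgn(v_i)(v_j-v_i)\le\sum_{i,j}c_{ij}(|v_j|-|v_i|)=0.\qquad\Box
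$$

The next two lemmas put (N) and its negation in usable forms. Both assume (H1) and (H2).

\smallskip
\noindent\textbf{Lemma 2.}\itshape\quad Suppose (N) holds. For every $V>0$ there is a $1$-Lipschitz function $\varphi:\mathbb{R}\to\mathbb{R}$, vanishing outside $(-1,1)$, such that
$$
\int_{-1}^1\varphi(s)\dd s=-\frac\delta4,\qquad\int_{-1}^1\varphi\dd h_{f,V}\ge\frac\delta4\quad\text{for all }f\in\mathcal{F}.
$$\normalfont

\noindent\textbf{Proof}. The convex set $\{h-\ell:h\in\mathcal{K}_V,\ \ell\text{ affine}\}$ misses the open ball of radius $\delta$ about $0$ in $L^1(-1,1)$. By the Hahn--Banach theorem, there is $\psi$ with $\|\psi\|_\infty=1$ and $\int\psi(h-\ell)\ge\delta$ for all such $h$ and $\ell$. In particular, $\int\psi=\int s\psi=0$.

The function $\varphi_0(s)=-\int_{-1}^s\psi$ is $1$-Lipschitz and vanishes at $\pm1$. Integration by parts gives $\int\varphi_0\dd s=0$ and $\int\varphi_0\dd h=\int\psi h\ge\delta$. Since $\mathrm{d}h$ has mass at most $2$, the function $\varphi(s)=\frac34\varphi_0(s)-\frac\delta4(1-|s|)$ on $[-1,1]$, extended by zero, has the required properties. $\Box$

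\smallskip
\noindent\textbf{Lemma 3.}\itshape\quad Suppose (N) fails. Then there is $\kappa\ge2\Lambda^{-2}$ with the following property. For each $\varepsilon>0$ there are $V>0$, $p\ge1$ and $f^{(0)},\dots,f^{(p-1)}\in\mathcal{F}$, not necessarily distinct, whose mean profile $h=p^{-1}\sum_jh_{f^{(j)},V}$ satisfies
$$
|h(s)-\kappa s|\le\varepsilon\qquad\text{for }|s|\le1/2.
$$
If $\mathcal{F}$ has one element, we can take $p=1$.\normalfont

\smallskip
\noindent\textbf{Proof}. Choose $h_k\in\mathcal{K}_{V_k}$ and affine $\ell_k$ with $\|h_k-\ell_k\|_{L^1}\to0$. Profiles are bounded by $1$, so we may take the convex coefficients of $h_k$ to be rational. Then each $h_k$ is a mean profile. The $\ell_k$ are bounded, so along a subsequence $h_k\to\ell$ in $L^1$ for an affine $\ell$.

For $|s|\le1/2$ and $0<r<1/2$, monotonicity places $h_k(s)$ between the averages of $h_k$ over $[s-r,s]$ and $[s,s+r]$. Letting $k\to\infty$ and then $r\to0$ shows that $h_k\to\ell$ uniformly on $[-1/2,1/2]$. From $h_k(0)=0$ and (\ref{prof}) we get $\ell(s)=\kappa s$ with $\kappa\ge2\Lambda^{-2}$. $\Box$

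\smallskip
We can now prove the main result. The constants $c_\Lambda,C_\Lambda>0$ depend only on $\Lambda$.

\smallskip
\noindent\textbf{Theorem 1.}\itshape\quad On every network, and for all functions $f_i$ satisfying (H1) and $|f_i(z)|\le g(|z|)$,
\begin{equation}
T(D)\ge\frac{D}{4g(D/\tau)}.\label{low}
\end{equation}
A family $\mathcal{F}$ satisfying (H1) and (H2) is order-optimal if and only if it satisfies (N). More precisely:\\
(i)\quad If (N) holds, then (\ref{opt}) holds with $C=C_\Lambda\delta^{-3}$.\\
(ii)\quad If (N) fails, then for every integer $N\ge5$ there are a directed cycle, functions $f_i\in\mathcal{F}$ and $D>0$ for which $T(D)\ge c_\Lambda ND/g(D/\tau)$. If $\mathcal{F}$ has one element, the cycle can be taken to have $N$ agents.\normalfont

\smallskip
\noindent\textbf{Proof}. Step 1 proves (\ref{low}), Steps 2--4 prove (i), and Step 5 proves (ii).

\smallskip
Step 1. The lower bound.

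By (\ref{tau}) there is $u$ with $\osc(u)=D$ and $\|Lu\|_\infty\le D/\tau$. Take $x(0)=u$ and apply Lemma 1(ii) to $z\equiv u$. This gives
\begin{equation}
\osc(x(t))\ge D-2t\,g(D/\tau),\label{low2}
\end{equation}
which implies (\ref{low}).

\smallskip
Step 2. An estimate at one speed.

Assume (N), and let $\osc(x(0))\le D$. After a translation, $|x_i(t)|\le D/2$ for all $i$ and $t$. Fix $V>0$, and write $w=w(V)$ and $s_i=\dot x_i/V$. Define
$$
M_V(t)=m(t)+w\sum_i\omega_i|s_i(t)|,\qquad\Theta_V=\frac{288\Lambda D}{\delta^2V}.
$$
We claim that for every $t_0\ge0$,
\begin{equation}
\frac1{\Theta_V}\int_{t_0}^{t_0+\Theta_V}M_V\dd t\le\frac{48\,w(V)}\delta+\frac{m(t_0)}{2\Lambda}.\label{key}
\end{equation}

Let $\chi(s)=\max\{-1,\min\{s,1\}\}$, and consider the truncated Lyapunov function
$$
E=\sum_i\omega_i\int_0^{y_i}\chi\big(f_i(z)/V\big)\dd z.
$$
It satisfies $0\le E\le m$. Put
$$
\beta(s,r)=\int_s^r\big(\chi(\sigma)-\chi(s)\big)\dd\sigma,\qquad Q=\sum_{i,j}c_{ij}\beta(s_i,s_j).
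$$
Since $0\le\chi'\le1$, we have $\beta(s,r)\ge\frac12(\chi(r)-\chi(s))^2$. Now $\dot y_i=V\sum_ja_{ij}(s_j-s_i)$, and (\ref{bal}) with $u_i=\int_0^{s_i}\chi$ gives
$$
\dot E=V\sum_{i,j}c_{ij}\chi(s_i)(s_j-s_i)=-VQ.
$$
Consequently
\begin{equation}
V\int_{t_0}^\infty Q\dd t\le m(t_0).\label{diss}
\end{equation}

Take $\varphi$ from Lemma 2, and define
$$
q(s)=\frac12\int_{\mathbb{R}}\sgn(s-r)\varphi(r)\dd r,\qquad
\eta_i(\zeta)=\frac12\int_{\mathbb{R}}\sgn(\zeta-z)\,\varphi\big(f_i(z)/V\big)\dd z.
$$
Then $q'=\varphi$ and $\eta_i'(y_i)=\varphi(s_i)$. We have $|\varphi(s)|\le\max\{1-|s|,0\}$, and the second integrand vanishes for $|z|\ge w$. Hence $|q|\le1/2$ and $|\eta_i|\le w$. Write $q_i=q(s_i)$. The criterion enters through the pointwise inequality
\begin{equation}
s_i\eta_i(y_i)-y_iq_i\ge\frac\delta8\big(w|s_i|+|y_i|\big)-2w.\label{coer}
\end{equation}
Indeed, $s_i$ and $y_i$ have the same sign. If $|s_i|\ge1$, then
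$$
\sgn(s_i)\,q_i=-\frac\delta8,\qquad \sgn(s_i)\,\eta_i(y_i)=\frac w2\int_{-1}^1\varphi\dd h_{f_i,V}\ge\frac{\delta w}8,
$$
which gives (\ref{coer}). If $|s_i|<1$, then $|y_i|\le w$, so the left side of (\ref{coer}) is at least $-3w/2$ and the right side is at most $-7w/4$.

Because $\varphi=\varphi\circ\chi$ and $q=q\circ\chi$, and both functions are $1$-Lipschitz, we also have
\begin{equation}
|q_j-q_i-\varphi(s_i)(s_j-s_i)|\le\beta(s_i,s_j),\qquad(q_j-q_i)^2\le2\beta(s_i,s_j).\label{rem}
\end{equation}

Now introduce the interaction functional
$$
J=\sum_i\omega_ix_i\eta_i(y_i),\qquad|J|\le\frac{Dw}2.
$$
Differentiating and using the first inequality in (\ref{rem}), we obtain
\begin{align}
\frac{\dot J}V&=\sum_i\omega_is_i\eta_i(y_i)+\sum_{i,j}c_{ij}x_i\varphi(s_i)(s_j-s_i)\nonumber\\
&\ge\sum_i\omega_is_i\eta_i(y_i)+\sum_{i,j}c_{ij}x_i(q_j-q_i)-\frac D2Q.\label{Jdot}
\end{align}
Identity (\ref{bal}), applied to $u_i=x_iq_i$ and to $u_i=x_i^2$, yields
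\begin{align*}
\sum_{i,j}c_{ij}x_i(q_j-q_i)&=-\sum_i\omega_iy_iq_i-\sum_{i,j}c_{ij}(x_j-x_i)(q_j-q_i),\\
\sum_{i,j}c_{ij}(x_j-x_i)^2&=-2\sum_i\omega_ix_iy_i\le Dm.
\end{align*}
By the Cauchy--Schwarz inequality and the second inequality in (\ref{rem}),
$$
\Big|\sum_{i,j}c_{ij}(x_j-x_i)(q_j-q_i)\Big|\le\sqrt{2DmQ}\le\frac\delta{16}m+\frac{8D}\delta Q.
$$
Substituting these relations into (\ref{Jdot}), and using (\ref{coer}), $m\le M_V$ and $\delta\le1$, we get
$$
\frac{\dot J}V\ge\frac\delta{16}M_V-2w-\frac{9D}\delta Q.
$$
Integration and (\ref{diss}) give
$$
\frac{\delta V}{16}\int_{t_0}^{t_0+\Theta_V}M_V\dd t\le Dw+2wV\Theta_V+\frac{9D}\delta m(t_0).
$$
Since $V\Theta_V\ge D$, division by $\delta V\Theta_V/16$ proves (\ref{key}).

\smallskip
Step 3. Descent through the speeds.

Suppose $m(t_0)\le96w(2V)/\delta$. By (\ref{key}) and (\ref{prof}), the average of $M_V$ over $[t_0,t_0+\Theta_V]$ is at most $96w(V)/\delta$. Since $m$ is nonincreasing, it follows that $m(t_0+\Theta_V)\le96w(V)/\delta$.

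Given $V>0$, choose $k\ge0$ so large that $m(0)\le96w(2^{k+1}V)/\delta$. Apply the preceding observation at the speeds $2^kV,2^{k-1}V,\dots,V$ in turn. The total time used is at most $2\Theta_V$, whatever the value of $k$. The last application provides an interval $I\subset[0,2\Theta_V]$ of length $\Theta_V$ with
\begin{equation}
\frac1{\Theta_V}\int_I\sum_i\omega_i|\dot x_i|\dd t\le\frac{96V}\delta.\label{slow}
\end{equation}

\smallskip
Step 4. Contraction of the disagreement.

Set
$$
\theta=\frac D{24\tau},\qquad\nu=g(\theta/\Lambda),\qquad V=\frac{\delta\nu}{1536}.
$$
Then $f_i(\theta)\ge\nu$ and $f_i(-\theta)\le-\nu$, and the right side of (\ref{slow}) equals $\nu/16$. As $\Theta_V\ge D/\nu$, we can divide $I$ into equal intervals of length between $D/(2\nu)$ and $D/\nu$. One of them, say $[t_1,t_2]$, satisfies
$$
\sum_i\omega_i\int_{t_1}^{t_2}|\dot x_i|\dd t\le\frac D{16}.
$$
So the agents that travel a distance at most $D/8$ during $[t_1,t_2]$ have total $\omega$-weight at least $1/2$. Among them, either those with $x_i(t_1)\le0$ or those with $x_i(t_1)\ge0$ form a set $S$ of weight $\omega(S)\ge1/4$.

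Let $\one_S$ be the indicator vector of $S$. The vector $\one_S/\omega(S)-\one$ lies in $\omega^\perp$ and has $l^\infty$-norm at most $3$. Hence there is $u$ with
$$
-Lu=\frac{\one_S}{\omega(S)}-\one,\qquad0\le u_i\le3\tau.
$$
Put $t_3=t_1+3D/(8\nu)\le t_2$, and define
$$
z(t)=\theta u+\Big(\frac D2-\nu(t-t_1)\Big)\one,\qquad t_1\le t\le t_3.
$$
Suppose first that $x_i(t_1)\le0$ on $S$. Then $x(t_1)\le z(t_1)$. For $i\in S$ we have $x_i\le D/8\le z_i$ on $[t_1,t_3]$. For $i\notin S$ we have $\dot z_i=-\nu\ge f_i(-\theta)=F_i(z)$. Lemma 1(i) therefore gives $x_i(t_3)\le z_i(t_3)\le D/4$ for all $i$. In the other case, comparison with $-z$ gives $x_i(t_3)\ge-D/4$ for all $i$.

In both cases $\osc(x(t_3))\le3D/4$, and
$$
t_3\le2\Theta_V\le\frac{10^6\Lambda D}{\delta^3g\big(D/(24\Lambda\tau)\big)}.
$$
Apply this successively with $D$, $3D/4$ and $9D/16$. Since $(3/4)^3<1/2$ and $g(2r)\le\Lambda g(r)$, assertion (i) follows.

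\smallskip
Step 5. Necessity.

Suppose (N) fails. We construct an approximate traveling wave. Apply Lemma 3 with $\varepsilon=\kappa/N$, and write $h_j=h_{f^{(j)},V}$ and $w=w(V)$. For $|r|\le1/4$ we have $h(r-1/N)\le\kappa r\le h(r+1/N)$, and hence
\begin{equation}
|h^{-1}(\kappa r)-r|\le1/N.\label{inv}
\end{equation}
Take the directed cycle with $n=pN$ agents, labeled $kp+j$ with $0\le k<N$ and $0\le j<p$. Agent $kp+j$ uses $f^{(j)}$. Let
$$
U(\sigma)=\frac N{8\pi}\cos\frac{2\pi\sigma}N,\qquad b=\kappa pw,\qquad D=\frac{bN}{4\pi},
$$
so that $|U'|\le1/4$ and $|U''|\le2/N$. Define
$$
X_k(t)=b\,U(k+Vt/b),\qquad r_k=\frac{X_{k+1}-X_k}b,\qquad\xi_k=h^{-1}(\kappa r_k).
$$
Then
\begin{equation}
|r_k|\le\frac14,\qquad|\dot X_k-Vr_k|\le\frac VN,\qquad|b\dot r_k|\le\frac{2V}N.\label{wave}
\end{equation}
Finally, put
$$
z_{kp+j}=X_k+w\sum_{l<j}h_l(\xi_k).
$$
The full sum satisfies $w\sum_{l<p}h_l(\xi_k)=br_k$, so the formula remains valid for $j=p$. Also $X_N=X_0$. Thus for $i=kp+j$ we have $z_{i+1}-z_i=wh_j(\xi_k)$, which means $F_i(z)=V\xi_k$.

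All the $h_l$ are increasing. Between any two times, the partial sum $w\sum_{l<j}h_l(\xi_k)$ therefore changes by no more, in absolute value, than the full sum $br_k$. So it is Lipschitz with constant $2V/N$. Together with (\ref{inv}) and (\ref{wave}), this gives $\|\dot z-F(z)\|_\infty\le4V/N$ a.e.

Each $z_{kp+j}$ lies between $X_k$ and $X_{k+1}$. Hence, for all $t$,
$$
D\ge\osc(z(t))\ge D\cos(\pi/N)>3D/4.
$$
By Lemma 1(ii), the solution with $x(0)=z(0)$ has $\osc(x(t))>3D/4-8Vt/N$. Therefore $T(D)\ge ND/(32V)$. On the other hand, $\tau\le pN/2$ gives
$$
\frac D\tau\ge\frac{\kappa w}{2\pi}\ge\frac{g^{-1}(V)}{\pi\Lambda}.
$$
By (H2), $V/g(D/\tau)$ is bounded by a constant depending only on $\Lambda$. This proves (ii). $\Box$

\smallskip
For identical agents with bounded gain, failure of (N) has a consequence on every network.

\smallskip
\noindent\textbf{Theorem 2.}\itshape\quad Let all agents use the same function $f$, satisfying (H1) and $|z|/\Lambda\le|f(z)|\le|z|$ for some $\Lambda\ge2$. Put $T^*=\sup_{D>0}T(D)$. Exactly one of the following holds.\\
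(a)\quad There is $C$ such that $\tau/4\le T^*\le C\tau$ on every network.\\
(b)\quad $T^*\ge T_{\rm lin}$ on every network.\\
Case (a) occurs if and only if $\{f\}$ satisfies (N) with $g(r)=r$.\normalfont

\smallskip
\noindent\textbf{Proof}. The cases exclude each other, since $T_{\rm lin}/\tau$ is unbounded on directed cycles. If (N) holds, Theorem 1 gives (a).

Suppose (N) fails. Take $\kappa$ from Lemma 3 and put $\gamma=1/(\kappa\Lambda)$. Given $\varepsilon>0$, let $V$ be as in that lemma. For $|\zeta|\le1/2$, the number $s=f(V\zeta)/V$ satisfies $|s|\le|\zeta|$ and $h_{f,V}(s)=\zeta/\Lambda$. Hence
\begin{equation}
|f(V\zeta)-\gamma V\zeta|\le\varepsilon V/\kappa\qquad\text{for }|\zeta|\le1/2.\label{lin}
\end{equation}
Letting $\varepsilon\to0$ shows that $\gamma\le1$.

Fix a network and a time $t_1<T_{\rm lin}$. There is $u$ with $\osc(e^{-Lt_1}u)>\osc(u)/2$, and we scale it so that $\|Lu\|_\infty\le1/2$. Let $z(t)=Ve^{-\gamma Lt}u$. The matrices $e^{-\gamma Lt}$ are stochastic, so $\|Lz(t)\|_\infty\le V/2$. Then (\ref{lin}) gives $\|\dot z-F(z)\|_\infty\le\varepsilon V/\kappa$. By Lemma 1(ii) and $\gamma\le1$, the solution starting at $Vu$ satisfies
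$$
\osc(x(t_1))\ge V\big(\osc(e^{-Lt_1}u)-2\varepsilon t_1/\kappa\big).
$$
For small $\varepsilon$ this exceeds $\osc(x(0))/2$. Thus $T^*\ge t_1$, and (b) follows. $\Box$

\smallskip
At bounded gain, the speed-up also reduces the number of communication rounds. To show this we use two known facts about a nonexpansive map $\Phi$ of $(\mathbb{R}^n,\|\cdot\|_\infty)$.

First, suppose $\Phi=(\mathrm{id}+\Psi)/2$, where $\Psi$ is a nonexpansive self-map of a convex set of diameter $D$ containing $\xi$. Then by \cite{CSV},
\begin{equation}
\|\Phi^{k+1}(\xi)-\Phi^k(\xi)\|_\infty\le D/\sqrt{\pi k},\qquad k\ge1.\label{KM}
\end{equation}
Second, by the nonlinear Chernoff inequality \cite{MO}, the solution of $\dot z=\Phi(z)-z$, $z(0)=\xi$, satisfies
\begin{equation}
\|z(j)-\Phi^j(\xi)\|_\infty\le\sqrt j\,\|\Phi(\xi)-\xi\|_\infty,\qquad j=1,2,\dots.\label{Cher}
\end{equation}

\noindent\textbf{Theorem 3.}\itshape\quad Let $\mathcal{F}$ consist of $1$-Lipschitz functions and satisfy (H1), (H2) and (N) with $g(r)=r$. There is $C'$, depending only on $\Lambda$ and $\delta$, such that on every network with $\max_i\sum_ja_{ij}\le1/2$, and for all $f_i\in\mathcal{F}$, the iteration $x(k+1)=x(k)+F(x(k))$ satisfies
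$$
\osc(x(k))\le2^{1-k/(C'\tau)}\osc(x(0)),\qquad k\ge0.
$$\normalfont

\noindent\textbf{Proof}. Each component of $\Psi(x)=x+2F(x)$ is nondecreasing in every variable. Also $\Psi(0)=0$ and $\Psi(x+c\one)=\Psi(x)+c\one$. Hence $\Psi$ is nonexpansive and preserves the cube $[\min_ix_i(0),\max_ix_i(0)]^n$, whose diameter is $D=\osc(x(0))$. The iteration map is $\Phi=(\mathrm{id}+\Psi)/2$, and the equation $\dot z=\Phi(z)-z$ is (\ref{sys}).

Let $j=\lceil2C\tau\rceil$, with $C$ from Theorem 1(i). The solution $z$ starting at $x(21j)$ has $\osc(z(j))\le D/4$. By (\ref{KM}) and (\ref{Cher}),
$$
\osc(x(22j))\le\frac D4+\frac{2D}{\sqrt{21\pi}}\le\frac D2.
$$
Since $\|Lu\|_\infty\le\osc(u)/2$ for all $u$, we have $\tau\ge2$. Thus $22j\le C'\tau$ with $C'=44C+11$, and the result follows by repetition. $\Box$

\bigskip
\noindent{\Large\textbf{4. Examples}}
\smallskip

We verify the criterion for three families. The first two can be arbitrarily close to the linear protocol, and the third consists of finite-time protocols.

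\smallskip
\noindent\textbf{Example 1.}\quad Fix $0<\varepsilon\le1/2$ and take
\begin{equation}
f_i(z)=\begin{cases}k_i^+z,&z\ge0,\\ k_i^-z,&z<0,\end{cases}\qquad\frac12\le k_i^-\le(1-\varepsilon)k_i^+,\quad k_i^+\le1.\label{ex1}
\end{equation}

\noindent\textbf{Example 2.}\quad Fix $0<\varepsilon\le1/8$ and let every agent use the odd function
\begin{equation}
f(z)=z\big(1-2\varepsilon+\varepsilon\sin\ln|z|\big),\qquad f(0)=0.\label{ex2}
\end{equation}

\noindent\textbf{Claim 1.}\itshape\quad For (\ref{ex1}) and for (\ref{ex2}) there is $C_\varepsilon$, depending only on $\varepsilon$, such that on every network
$$
\osc(x(t))\le2^{1-t/(C_\varepsilon\tau)}\osc(x(0)).
$$
In particular, the halving time on the directed cycle has order $n$. Theorem 3 applies to both examples.\normalfont

\smallskip
\noindent\textbf{Proof}. In both examples all slopes lie in $[1/2,1]$, so (H1) and (H2) hold with $g(r)=r$ and $\Lambda=2$. By Theorem 1 it remains to check (N).

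A profile $h$ of (\ref{ex1}) equals $s/(2k_i^+)$ for $s\ge0$ and $s/(2k_i^-)$ for $s<0$. The function $\psi(s)=1-2|s|$ is bounded by $1$ on $[-1,1]$, is orthogonal to all affine functions, and satisfies
$$
\int_{-1}^1\psi h\dd s=\frac1{12}\Big(\frac1{k_i^-}-\frac1{k_i^+}\Big)\ge\frac\varepsilon{12}.
$$
This inequality passes to convex combinations, so (N) holds with $\delta=\varepsilon/12$.

For (\ref{ex2}) we have $f(e^{2\pi}z)=e^{2\pi}f(z)$. The $L^1$ distance from $h_{f,V}$ to the affine functions is therefore a continuous periodic function of $\ln V$. It never vanishes, because $f$ is not affine on any neighborhood of $0$. Hence it has a positive minimum. $\Box$

\smallskip
\noindent\textbf{Remark 3.}\itshape\quad Order-optimal protocols can cancel each other. Let $f$ be one of the functions (\ref{ex1}), and put $\tilde f(z)=-f(-z)$. Both $\{f\}$ and $\{\tilde f\}$ satisfy (N), but the mean of their profiles is linear. By Step 5 with $p=2$, an even directed cycle on which $f$ and $\tilde f$ alternate has halving time at least of order $n^2$.\normalfont

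\smallskip
\noindent\textbf{Remark 4.}\itshape\quad If the function $f$ in Theorem 2 is differentiable at $0$, its profiles converge to a linear function as $V\to0$, and case (b) occurs. The lack of differentiability at the origin in Examples 1 and 2 is thus unavoidable for a bound that is uniform in $D$.\normalfont

\smallskip
\noindent\textbf{Example 3.}\quad Fix $0<\alpha<1$ and $0<k_1\le k_2$. Let the $f_i$ be arbitrary functions satisfying (H1) and
\begin{equation}
k_1|z|^\alpha\le|f_i(z)|\le k_2|z|^\alpha.\label{ex3}
\end{equation}
Let $T_0(D)$ be the supremum of the times at which consensus is first reached, over all initial states with $\osc(x(0))\le D$.

\smallskip
\noindent\textbf{Claim 2.}\itshape\quad There is $C$, depending only on $\alpha,k_1,k_2$, such that on every network
$$
\frac{\tau^\alpha D^{1-\alpha}}{2k_2}\le T_0(D)\le C\,\tau^\alpha D^{1-\alpha}.
$$
If (\ref{ex3}) holds only for $|z|\le R$, the conclusion holds whenever $\|L\|_\infty D\le R$.\normalfont

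\smallskip
\noindent\textbf{Proof}. Let $\mathcal{F}$ be the family of all functions satisfying (H1) and (\ref{ex3}). Then (H2) holds with $g(r)=k_2r^\alpha$ and $\Lambda=\max\{2,k_2/k_1\}^{1/\alpha}$. Every $h\in\mathcal{K}_V$ satisfies $|h(s)|\le|s|^{1/\alpha}$. If (N) failed, Lemma 3 would give $\kappa>0$ with $\kappa s\le s^{1/\alpha}$ for all $0<s\le1/2$, which is impossible.

By Theorem 1, $T(D)$ is therefore at most a constant times $\tau^\alpha D^{1-\alpha}$. The upper bound follows from $T_0(D)\le\sum_{k\ge0}T(2^{-k}D)$, and the lower bound from (\ref{low2}).

For the last assertion, note that $|y_i(t)|\le\|L\|_\infty D\le R$. We may thus replace $f_i(z)$ by $f_i(\pm R)(|z|/R)^\alpha$ for $\pm z>R$ without changing the solutions. $\Box$

\smallskip
The local form of Claim 2 covers the protocols $a_i\,\sgn(z)|z|^\alpha+b_iz$ of \cite[Example 1]{Sh} when the agents share the exponent $\alpha$, the $a_i$ lie in a fixed compact subset of $(0,\infty)$, and the $b_i\ge0$ are uniformly bounded. For fixed $D$, their worst-case settling time on the directed cycle has exact order $n^\alpha$. By comparison, the Lyapunov bound of \cite{Sh} contains the reciprocal of a coercivity constant of the symmetrized Laplacian, and this factor grows at least like $n^2$ on the cycle.

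\bigskip
\noindent{\Large\textbf{5. Conclusion}}
\smallskip

For increasing protocols of the form (\ref{sys}) with a common power-like envelope, condition (N) is necessary and sufficient for an order-optimal halving time on all fixed digraphs with a spanning tree. Under (N), the order of that time depends on the network only through $\tau$. At bounded gain, an arbitrarily small nonlinearity can thus replace the mixing time by the Ces\`aro mixing time, without memory or knowledge of the network.

The optimality proved here is within the class (\ref{sys}), in which each agent sees only one aggregated relative measurement. The common limit need not be the weighted average preserved by the linear protocol. We have not optimized the factor $\delta^{-3}$, and families with no common envelope, such as those mixing different exponents, are not covered by Theorem 1.

\begin{thebibliography}{99}
\bibitem{Al} D. Aldous, Some inequalities for reversible Markov chains. \textit{J. London Math. Soc.} (2) 25 (1982) 564--576.
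\bibitem{BC} Ph. B\'enilan, M. G. Crandall, Regularizing effects of homogeneous evolution equations. In \textit{Contributions to Analysis and Geometry}, Johns Hopkins Univ. Press, 1981, 23--39.
\bibitem{CR} Y. Cao, W. Ren, Finite-time consensus for multi-agent networks with unknown inherent nonlinear dynamics. arXiv:1302.4761.
\bibitem{Ch} S. Chatterjee, Spectral gap of nonreversible Markov chains. arXiv:2310.10876.
\bibitem{CSV} R. Cominetti, J. A. Soto, J. Vaisman, On the rate of convergence of Krasnosel'ski\u{\i}--Mann iterations and their connection with sums of Bernoullis. \textit{Israel J. Math.} 199 (2014) 757--772.
\bibitem{Co} J. Cort\'es, Finite-time convergent gradient flows with applications to network consensus. \textit{Automatica} 42 (2006) 1993--2000.
\bibitem{CP} M. G. Crandall, M. Pierre, Regularizing effects for $u_t+A\varphi(u)=0$ in $L^1$. \textit{J. Funct. Anal.} 45 (1982) 194--212.
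\bibitem{Da} C. M. Dafermos, Long time behavior of periodic solutions to scalar conservation laws in several space dimensions. \textit{SIAM J. Math. Anal.} 45 (2013) 2064--2070.
\bibitem{GP} F. Golse, B. Perthame, Optimal regularizing effect for scalar conservation laws. \textit{Rev. Mat. Iberoam.} 29 (2013) 1477--1504.
\bibitem{GG} D. G\'omez-Guti\'errez, C. R. V\'azquez, S. \v{C}elikovsk\'y, J. D. S\'anchez-Torres, J. Ruiz-Le\'on, On finite-time and fixed-time consensus algorithms for dynamic networks switching among disconnected digraphs. arXiv:1811.00111.
\bibitem{JSS} K. Jung, D. Shah, J. Shin, Distributed averaging via lifted Markov chains. arXiv:0908.4073.
\bibitem{La} P. D. Lax, Hyperbolic systems of conservation laws II. \textit{Comm. Pure Appl. Math.} 10 (1957) 537--566.
\bibitem{LW} L. Lov\'asz, P. Winkler, Mixing times. In \textit{Microsurveys in Discrete Probability}, DIMACS Series 41, AMS, 1998, 85--133.
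\bibitem{MO} I. Miyadera, S. \^Oharu, Approximation of semi-groups of nonlinear operators. \textit{T\^ohoku Math. J.} 22 (1970) 24--47.
\bibitem{OM} R. Olfati-Saber, R. M. Murray, Consensus problems in networks of agents with switching topology and time-delays. \textit{IEEE Trans. Automat. Control} 49 (2004) 1520--1533.
\bibitem{OT} A. Olshevsky, J. N. Tsitsiklis, A lower bound for distributed averaging algorithms. arXiv:1003.5941.
\bibitem{PS} Y. Peres, P. Sousi, Mixing times are hitting times of large sets. arXiv:1108.0133.
\bibitem{RB} W. Ren, R. W. Beard, Consensus seeking in multiagent systems under dynamically changing interaction topologies. \textit{IEEE Trans. Automat. Control} 50 (2005) 655--661.
\bibitem{Sh} Y. Shang, Finite-time consensus for nonlinear multi-agent systems with fixed topologies. arXiv:0909.3165.
\bibitem{Ta} L. Tartar, Compensated compactness and applications to partial differential equations. In \textit{Nonlinear Analysis and Mechanics: Heriot--Watt Symposium IV}, Pitman, 1979, 136--212.
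\bibitem{WX} L. Wang, F. Xiao, Finite-time consensus problems for networks of dynamic agents. arXiv:math/0701724.
\end{thebibliography}
\end{document}
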